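# Oblivious Probabilistic Counters Need Logarithmic Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trusted server can estimate how many of $N$ users answered *yes* with $O(\log\log N)$ bits of memory. We ask whether this saving survives when the server may not learn the answers. We show that it does not, whether the answers are hidden by secret sharing, by one-time pads or by homomorphic encryption. Non-interacting servers that learn nothing need $\Omega(\log N)$ bits in total for any constant-factor estimate. With failure probability $\eta$ and approximation factor tending to 1, the optimal constant in front of $\log N$ tends to $1-\eta$.

The logarithmic bound persists in the local model of differential privacy. The same method shows that oblivious counting of distinct elements with relative error $\sigma$ costs $\Theta(\sigma^{-2}\log N)$ bits. On the positive side, if the users hold correlated noise, a single untrusted server with an $\varepsilon$-differentially private view can run a Morris Counter in $\log(1/\varepsilon)+O(\log\log N)$ bits.

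## 1 Introduction

Probabilistic counters trade accuracy for memory. The counter of Morris (1978) estimates a number up to $N$ using $\log\log N+O(1)$ bits. Bojko, Grining and Klonowski (2026) showed that the final values of the Morris and MaxGeo Counters are differentially private, and built a survey protocol from them. In that protocol a trusted server sees every answer. The authors suggest removing this assumption, and remark that doing so requires running a probabilistic counter obliviously.

Oblivious counting itself is easy: two servers can add up secret shares of the answers modulo $N+1$. However, this takes logarithmic memory, which is what a probabilistic counter is meant to avoid. We therefore ask:

> *Can servers that learn nothing about the answers count approximately in less memory than they need to count exactly?*

We show that essentially they cannot. A Morris Counter is small because it forgets. After a million further requests, it no longer matters whether the count was once ten or a hundred. Forgetting means that different states are mapped to the same state. A server can detect this without decrypting anything, by running its own update rule from every possible state. Hence an oblivious server must forget as much when every answer is *no* as it does on any other input. A small memory cannot forget on all time scales at once. On a suitable time scale the computation is nearly reversible, and it retains the history of the count.

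### 1.1 Paper structure and results

Our contributions are the following.

- We prove that an oblivious survey with $d$ questions needs $\Omega(d\log N)$ bits, for any number of servers and any trusted setup (Theorem 1). The bound extends to differentially private views and, for $d=1$, to computational privacy (Observation 1).
- We find the leading constant in the limit of high accuracy. It is $1-\eta$ with a trusted setup. Without one it is $(1-\eta)k/(k-\tau)$, for $k$ servers of which any $\tau$ may collude. We also find the order of the optimal memory in the local model for every $\delta$ (Theorem 2).
- We prove the tight bound $\Theta(\sigma^{-2}\log N)$ for distinct elements (Theorem 3).
- We recover the memory saving in two relaxed scenarios: correlated noise (Theorem 4) and random order of arrival (Theorem 5).

Section 2 discusses earlier work, and Sections 3 and 4 set up the model. The results are stated in Section 5, compared in Section 6 and proved in Section 7. Section 8 lists open questions.

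## 2 Previous and Related Work

**Probabilistic counters.** Nelson and Yu (2022) determined the space needed for approximate counting, and Aden-Ali et al. (2022) treated many counters. Logarithmic lower bounds are known for deterministic counters with a clock (Ajtai et al., 2022) and for pseudo-deterministic counters (Grossman, Gupta and Sellke, 2023). They do not apply here, since our protocols have unrestricted randomness.

**Privacy and memory.** The inherent privacy of counters and sketches was studied by Bojko et al. (2026), by Smith, Song and Thakurta (2020) and by Dickens, Thaler and Ting (2022). Dinur et al. (2023) and Epasto, Lyu and Manurangsi (2026) proved space lower bounds for other problems when the *output* must be private. In all these works the algorithm sees the data.

**Computing on hidden streams.** Dolev et al. (2011) evaluate automata on non-communicating agents. They protect the state against exposure of memory, while the agents see the input symbols. Lower bounds for secure aggregation, such as those of Chen et al. (2023), concern messages that are summed in a group. We allow arbitrary update rules. To the best of our knowledge, nothing beyond the non-private $\Omega(\log\log N)$ bound was known for approximate counting in this generality.

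**Borrowed techniques.** Geometrically growing blocks are standard in lower bounds for streams with deletions (Kane, Nelson and Woodruff, 2010). Our streams have no deletions, and our main step shows that obliviousness supplies a substitute. Accounting over time scales is in the spirit of Pătraşcu and Demaine (2006) and of the oblivious RAM bound of Larsen and Nielsen (2018), which count memory accesses. The hiding of about $\sqrt N$ answers in the local model goes back to Beimel, Nissim and Omri (2008). The ratio $k/(k-\tau)$ also governs the download rate of linear homomorphic secret sharing (Fosli et al., 2022). Our upper bounds combine known tools, credited where they are used.

## 3 Differential Privacy and Probabilistic Counters: Preliminaries

Logarithms are binary, $[n]=\{1,\dots,n\}$, and $h$ is the binary entropy function. Two inputs are *neighbouring* if they differ in one entry. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if
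$$\Pr[\mathcal M(x)\in A]\le e^{\varepsilon}\Pr[\mathcal M(x')\in A]+\delta$$
for all events $A$ and all neighbouring $x,x'$. The two laws are then within total variation distance $\varepsilon+\delta$. Conversely, an $(\varepsilon+\delta,0)$-DP mechanism is $(\varepsilon,\delta)$-DP.

**Fact 1** (Morris, 1978; see Nelson and Yu, 2022). *After $m$ increment requests, the Morris Counter with base $1+a$ gives an unbiased estimate of $m$ with variance $am(m-1)/2$.*

If $m\le 2N$, the estimate can be capped at $2N$. For fixed $a$, the counter then has $O(\log N)$ states.

## 4 Surveys without a Trusted Server

Users $1,\dots,N$ arrive in order. User $i$ holds $x_i$ from a finite alphabet containing a *blank* symbol $0$.

**Definition 1.** A *protocol* has a random tape $\omega$, independent of the input, which holds the randomness of all parties. Each server $v\in[k]$ has a key $\kappa^v$, which is a function of $\omega$. It also has a state in $[S_v]$, whose initial value is determined by the key.

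1. User $i$ sends a discrete message $Y_i^v=f_i^v(x_i,\omega)$ to each server $v$.
2. Server $v$ updates its state by $s_i^v=g_i^v(s_{i-1}^v,Y_i^v,\kappa^v)$.
3. The output is a function of $\omega$ and $s_N$, where $s_i=(s_i^1,\dots,s_i^k)$.

The *memory* of the protocol is $B=\sum_v\log S_v$.

Only the states are charged. Keys, messages, the clock and the working space within one step are free. For example, $\kappa^v$ may contain the server's coins, garbled tables or an evaluation key, while the decryption key lies elsewhere in $\omega$.

The essential restriction is the absence of interaction. Servers that communicate after every user can update a shared Morris Counter by generic secure computation.

**Adversary.** The Adversary sees the whole *view* $(\kappa^v,Y_1^v,\dots,Y_N^v)$ of one server.

**Definition 2.** A protocol is

- *$(\varepsilon,\delta)$-private* if the view of each server is $(\varepsilon,\delta)$-DP;
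- *oblivious* if it is $(0,0)$-private;
- *$(\varepsilon,\delta)$-local* if, conditionally on any value of $\kappa^v$, the messages $Y_1^v,\dots,Y_N^v$ are independent and each $Y_i^v$ is an $(\varepsilon,\delta)$-DP function of $x_i$.

**Definition 3.** A protocol is *plain* if it has no trusted setup. That is, $\omega$ consists of independent parts $\omega_0,\dots,\omega_N$, every key equals the public part $\omega_0$, user $i$ reads only $\omega_0$ and $\omega_i$, and the output depends only on $s_N$ and $\omega_0$. A plain protocol is *$\tau$-secure* if the law of the joint view of any $\tau$ servers does not depend on the input.

In a *survey with $d$ questions*, the alphabet is $\{0,1\}^d$ and $n_q=\sum_i x_{i,q}$. Fix constants $\rho>1$, $0<\eta<1/2$ and an integer $n_0\ge1$. The protocol is *$(\rho,\eta)$-accurate* if, for every input and every $q$ with $n_q\ge n_0$,
$$\Pr[\,n_q/\rho\le\hat n_q\le\rho n_q\,]\ge1-\eta .$$
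Implied constants may depend on $\rho,\eta,n_0$. We make no privacy demand on the final output, which only strengthens the lower bounds.

## 5 Formulation of main results

### 5.1 The lower bound

Put $\chi=2\sinh(\varepsilon/2)$ and, with $1/0=\infty$,
$$
\Lambda=\begin{cases}\min\{N,\ 1/(\varepsilon+\delta)\}&\text{for an }(\varepsilon,\delta)\text{-private protocol},\\[2pt]
\min\{N,\ \sqrt N/\chi,\ 1/\delta\}&\text{for an }(\varepsilon,\delta)\text{-local protocol}.\end{cases}
$$
For an oblivious protocol, $\Lambda=N$.

**Theorem 1.** *There is $\gamma=\gamma(\rho,\eta)>0$, with $\gamma\to1-\eta$ as $\rho\to1$, such that every $(\rho,\eta)$-accurate survey that is $(\varepsilon,\delta)$-private or $(\varepsilon,\delta)$-local has*
$$B\ge(\gamma-o(1))\,d\log\Lambda .$$
*The $o(1)$ term tends to zero as $\Lambda\to\infty$, uniformly in $N$, $d$ and $k$.*

**Observation 1.** *Let $d=1$, fix $c>0$, and let $N$ be large. In every $(\rho,\eta)$-accurate protocol with $B\le(\gamma-c)\log N$, some server can distinguish two neighbouring inputs with advantage greater than $1/N$. The test is non-uniform and evaluates the server's update rule at most $N^2$ times.*

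Thus no cryptographic assumption yields an efficient encrypted counter with $o(\log N)$ bits of state.

### 5.2 Tightness

**Theorem 2.** *The following hold for $(\rho,\eta)$-accurate surveys as $N\to\infty$.*

*(a) There is an oblivious protocol with one server and $B\le(1-\eta+o(1))\,d\log N$.*

*(b) For fixed $1\le\tau<k$, the least memory of a plain $\tau$-secure protocol with $k$ servers satisfies*
$$\gamma-o(1)\ \le\ \frac{k-\tau}{k}\cdot\frac{B}{d\log N}\ \le\ 1-\eta+o(1).$$

*(c) For fixed $\varepsilon\ge0$, uniformly in $\delta\in[0,1]$, the least memory of an $(\varepsilon,\delta)$-local protocol is*
$$\Theta\big(d\,(\log\min\{N,1/\delta\}+\log\log N)\big).$$

### 5.3 Distinct elements

Let the alphabet be $\{0\}\cup[N]$, and let $n$ be the number of distinct non-blank inputs. We require $|\hat n-n|\le\sigma n$ with probability at least $9/10$.

**Theorem 3.** *Let $\Lambda$ be large and $\Lambda^{-1/8}\le\sigma\le1/600$. Every $(\varepsilon,\delta)$-private or $(\varepsilon,\delta)$-local protocol has $B=\Omega(\sigma^{-2}\log\Lambda)$. A plain oblivious protocol with two servers attains $B=O(\sigma^{-2}\log N)$.*

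For comparison, HyperLogLog on a trusted server uses $O(\sigma^{-2}\log\log N)$ bits (Flajolet et al., 2007).

### 5.4 Two ways to recover the saving

**Theorem 4.** *For $d=1$ and $0<\varepsilon\le1$, there is a $(\rho,\eta)$-accurate, $(\varepsilon,0)$-private protocol with one server and*
$$B\le\log(1/\varepsilon)+4\log\log N+O(1).$$

**Theorem 5.** *Let $d=1$ and suppose that the users arrive in uniformly random order. There is a plain oblivious protocol with $O(\log\log N)$ servers and $B=O((\log\log N)^3)$ that is $(16,1/5)$-accurate, where the probability includes the order.*

## 6 Comparison of the scenarios

The table gives the optimal memory for one question, fixed accuracy and worst-case order of arrival.

| What a server may learn | Optimal memory |
|---|---|
| Everything (trusted server) | $\Theta(\log\log N)$ |
| An $(\varepsilon,0)$-DP view, correlated users, $1/N\le\varepsilon\le1$ | $\Theta(\log(1/\varepsilon)+\log\log N)$ |
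| An $(\varepsilon,\delta)$-DP view, local model, fixed $\varepsilon$ | $\Theta(\log\min\{N,1/\delta\}+\log\log N)$ |
| Nothing, or nothing efficiently computable | $\Theta(\log N)$ |

For $\varepsilon=1$ and $\delta=0$, correlation between the users thus reduces the memory exponentially. Theorem 4 assumes that the server does not collude with the users, who hold the noise.

## 7 Proofs

### 7.1 Main lower bound (Theorem 1 and Observation 1)

**Roadmap of the proof.** There are four phases.

1. We bound what a server forgets by a statistic of its own view (Lemma 1).
2. We show that sparse inputs barely change that view (Lemma 2).
3. We find a time scale on which little is forgotten, so that information accumulates (Lemma 3).
4. We show that accuracy forces new information in at every order of magnitude of the count.

**Collision phase.** Fix a server and omit its index. For $a\le b$, let $G_{a,b}:[S]\to[S]$ be the composition of the maps $g_i(\cdot,Y_i,\kappa)$ over $a<i\le b$. Put
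$$F(a,b)=|G_{a,b}^{-1}(s_b)|,\qquad \Delta(a,t)=\log\frac{F(a,a+3t)}{F(a,a+t)} .$$
Both are functions of the view. The number $F(a,b)$ lies in $[1,S]$ and is non-decreasing in $b$. So for every view,
$$\Delta(a,t)\ge0,\qquad\sum_r\Delta(a,3^rt)\le\log S, \tag{1}$$
where the telescoping sum runs over all $r\ge0$ with $a+3^{r+1}t\le N$.

**Lemma 1.** *Let $b=a+t$ and $c=a+3t$. For every distribution of the input,*
$$H(s_b\mid s_c,\kappa,Y_{a+1},\dots,Y_c)\le\mathbb E\,\Delta(a,t).$$

*Proof.* For $s\in G_{b,c}^{-1}(s_c)$, put $\nu(s)=|G_{a,b}^{-1}(s)|/F(a,c)$. Since $G_{a,c}=G_{b,c}\circ G_{a,b}$, this is a probability distribution. It is determined by the conditioning variables. Entropy is at most cross-entropy, and $\log(1/\nu(s_b))=\Delta(a,t)$. ∎

**Hiding phase.**

**Lemma 2.** *Take at most $T$ disjoint sets of positions, called cells, each of size $\ell$. In each cell put one prescribed symbol at an independent uniform position, and leave all other positions blank. The total variation distance between a server's view on this input and its view on the blank input is at most*

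- *$T(\varepsilon+\delta)$ for an $(\varepsilon,\delta)$-private protocol;*
- *$T\delta+\chi\sqrt{T/(2\ell)}$ for an $(\varepsilon,\delta)$-local protocol.*

*Proof.* For the first bound, change one entry at a time.

For the second, condition on the key. Let $P_i$ and $Q_i$ be the laws of $Y_i$ for a blank and for the prescribed symbol. The law $Q_i$ has mass at most $\delta$ above $e^\varepsilon P_i$, and lacks mass at most $\delta$ below $e^{-\varepsilon}P_i$. These two envelopes have total masses $e^\varepsilon\ge1$ and $e^{-\varepsilon}\le1$. So moving mass at most $\delta$ turns $Q_i$ into a law $Q_i'$ lying between them. Replacing every $Q_i$ by $Q_i'$ changes the law of the view by at most $T\delta$.

Under $P_i$, the ratio $Q_i'/P_i$ has mean 1 and lies in $[e^{-\varepsilon},e^\varepsilon]$. Its variance is therefore at most $(e^\varepsilon-1)(1-e^{-\varepsilon})=\chi^2$. The likelihood ratio of a cell is an average of $\ell$ independent ratios of this kind. Hence its chi-square divergence is at most $\chi^2/\ell$, and so is its relative entropy in nats. The cells are independent, and Pinsker's inequality gives the claim. ∎

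**Accumulation phase.** Fix $0<\beta<1/2$ and put $T=\lfloor\Lambda^{1-2\beta}\rfloor$. Let $A_1,\dots,A_J$ be independent random lists of symbols, whose total length is always at most $T$.

Given an offset $u$ and a time scale $t\ge T$, build an input as follows. Put $b_j=u+(2j+1)t$ for $0\le j\le J$. In each window $(b_{j-1},b_{j-1}+t]$, fix $T$ disjoint cells of size $\lfloor t/T\rfloor$ and choose a uniform position in each cell. Write $A_j$ on the first $|A_j|$ of these positions. All other positions are blank. In particular, the $t$ positions ending at each $b_j$ are blank.

Let $W$ consist of $\omega$ and the positions chosen in all cells. It is independent of the lists.

**Lemma 3.** *If $\Lambda$ is sufficiently large in terms of $\beta$, and $1\le J\le\log\Lambda$, then there are $u,t$ with $b_J\le2N/3$ such that*
$$\sum_{j=1}^J I(A_j;s_{b_j}\mid W)\le B\Big(1+\frac{4J}{\beta\log\Lambda}\Big).$$

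*Proof.* From now on $\Delta$ denotes the sum of the statistics of all servers. Write $\mathbb E_0$ for expectation on the blank input. Put
$$M=\lfloor N/3\rfloor,\qquad R=\lfloor\beta\log_3\Lambda\rfloor,\qquad t_r=3^r\lceil N\Lambda^{-2\beta}\rceil\quad(0\le r<R).$$
Since $\Lambda\le N$, we have $T\le t_r\le2N\Lambda^{-\beta}$. Hence $(2J+1)t_r\le M$ for large $\Lambda$.

*Choice of the time scale.* Choose $r\in\{0,\dots,R-1\}$ and $u\in\{0,\dots,M-1\}$ uniformly and independently. Set $t=t_r$ and $a_j=u+2(j-1)t$. Then $a_j<2M$, $a_j+t=b_{j-1}$ and $a_j+3t=b_j\le2M$. By (1), for each $j$ the average of $\mathbb E_0\Delta(a_j,t)$ over $r$ and $u$ is at most
$$\frac1{RM}\sum_{a=0}^{2M-1}\sum_{r=0}^{R-1}\mathbb E_0\Delta(a,t_r)\le\frac{2B}R .$$
Fix $r$ and $u$ for which $\sum_j\mathbb E_0\Delta(a_j,t)\le2JB/R$.

*Passing to the actual input.* Apply Lemma 2 conditionally on the lists, with $\ell\ge t/(2T)$. In the private case the distance is at most $\Lambda^{-2\beta}$. In the local case it is at most
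$$T\delta+\chi T/\sqrt t\le\Lambda^{-2\beta}+\Lambda^{-\beta}.$$
The statistic of server $v$ depends only on its own view and lies in $[0,\log S_v]$. Summing over the servers gives
$$\sum_j\mathbb E\,\Delta(a_j,t)\le JB\Big(\frac2R+2\Lambda^{-\beta}\Big)\le\frac{4JB}{\beta\log\Lambda}. \tag{2}$$
The last step holds for large $\Lambda$ because $2\log3<4$.

*Growth of entropy.* Let $\Phi_j=H(s_{b_j}\mid W)$. The pair $(A_j,W)$ determines all inputs in $(a_j,b_j]$, because $(a_j,b_{j-1}]$ is blank. It therefore determines the keys and all messages sent in $(a_j,b_j]$. Subadditivity of entropy and Lemma 1 give
$$H(s_{b_{j-1}}\mid s_{b_j},A_j,W)\le\mathbb E\,\Delta(a_j,t).$$
Moreover, $s_{b_j}$ is a function of $(s_{b_{j-1}},A_j,W)$, and $A_j$ is independent of $(s_{b_{j-1}},W)$. Thus
$$
\begin{aligned}
\Phi_j-I(A_j;s_{b_j}\mid W)&=H(s_{b_j}\mid A_j,W)\\
&=H(s_{b_{j-1}}\mid A_j,W)-H(s_{b_{j-1}}\mid s_{b_j},A_j,W)\\
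&\ge\Phi_{j-1}-\mathbb E\,\Delta(a_j,t).
\end{aligned}
$$
Sum over $j$, and use $\Phi_0=0$, $\Phi_J\le B$ and (2). ∎

**Counting phase.**

*Proof of Theorem 1.* Take positive integers $z_1<\dots<z_K$ with $z_{i+1}>\rho^2(z_i+1)$. Put
$$D=z_K+1,\qquad w_j=n_0D^{j-1},\qquad J=\lfloor\log_D(T/n_0)\rfloor .$$
Draw independent uniform digits $\iota_{j,q}\in[K]$. The list $A_j$ has $z_Kw_j$ entries, and exactly its first $z_{\iota_{j,q}}w_j$ entries answer *yes* to question $q$. The lists before $A_j$ have total length $w_j-n_0$. All $J$ lists together have length less than $n_0D^J\le T$.

Given $s_{b_j}$ and $W$, we can finish the protocol with blanks in all remaining positions and compute its output. If $\iota_{j,q}=i$, the count for this input satisfies $z_iw_j\le n_q<(z_i+1)w_j$. The intervals $[z_iw_j/\rho,\ \rho(z_i+1)w_j]$ are disjoint. So the output identifies each digit $\iota_{j,q}$ with probability at least $1-\eta$. By independence of the digits and Fano's inequality,
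$$I(A_j;s_{b_j}\mid W)\ge dg,\qquad g=\log K-h(\eta)-\eta\log(K-1).$$
Since $J=(1-2\beta-o(1))\log\Lambda/\log D$, Lemma 3 proves the theorem with
$$\gamma=\frac{g}{\dfrac{\log D}{1-2\beta}+\dfrac4\beta}.$$

For arbitrary $\rho$, take $K=2$, $z_1=1$, $z_2=\lfloor2\rho^2\rfloor+1$ and $\beta=1/4$. Then $g=1-h(\eta)>0$.

For $\rho$ close to 1, take $K=\lfloor1/(2(\rho^2-1))\rfloor$, $z_i=3i$ and $\beta=(\log K)^{-1/2}$. The spacing condition holds because $(\rho^2-1)(3i+1)<2$ for $i<K$. As $\rho\to1$, we have $g=(1-\eta)\log K-O(1)$, and the denominator is $(1+o(1))\log K$. Hence $\gamma\to1-\eta$. ∎

*Proof of Observation 1.* Privacy was used only to compare the expectations of a single server's statistic $\Delta(a,t)$ in (2). Suppose that every test of the form "$\Delta(a,t)>\theta$" has advantage at most $1/N$ on all neighbouring inputs. Changing one entry at a time and integrating over $\theta$, the two expectations differ by at most $(T/N)\log S_v$. Then (2) holds with $\Lambda=N$, so $B\ge(\gamma-o(1))\log N$, a contradiction. Each test runs the server from all $S_v\le2^B\le N$ states for at most $N$ steps. ∎

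### 7.2 Tightness (Theorem 2)

All constructions treat the questions separately, so we describe one count $n$. Put $\alpha=(1-1/\rho)/2$.

**A counter that only adds.** Fix a large integer $m$. Let $Q=\lceil N^{1/m}\rceil$ and $\theta=\lceil m^2/\alpha^2\rceil$, and choose a prime $p\in(3\theta Q,6\theta Q]$. For each level $i\in[m]$, each *yes* user adds 1 to a register with probability $Q^{1-i}$. Let $c_i$ be the total and $\mu_i=nQ^{1-i}$ its mean. Only $c_i\bmod p$ is stored.

Let $i^*$ be the largest level whose residue is at least $\theta$, or $1$ if there is none. Output that residue multiplied by $Q^{i^*-1}$.

By Chebyshev's inequality, with probability at least $1-1/m$,
$$|c_i-\mu_i|\le\alpha\max\{\mu_i,\theta\}\quad\text{for all }i. \tag{3}$$
Assume (3). If $\mu_i\le2\theta Q$, then $c_i<p$. If in addition $c_i<\theta$, then $\mu_i\le2\theta$, and so $\mu_{i-1}\le2\theta Q$. Since $\mu_m\le Q$, downward induction shows that no level $i\ge i^*$ overflows.

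If $i^*=1$, the output equals $n$. Otherwise $c_{i^*}\ge\theta$ forces $\mu_{i^*}\ge\theta/2$. The relative error is then at most $2\alpha$, so the output is within a factor $\rho$ of $n$.

Now store only a public, uniformly random set of $m'\ge(1-\eta)m+1$ levels, and apply the same rule to these. The output is unchanged whenever level $i^*$ is stored. The total failure probability is at most $1/m+(1-m'/m)\le\eta$. Each stored register takes $(\log N)/m+O_m(1)$ bits.

*Proof of (a).* Mask each contribution, including the zeros, with a fresh uniform element of $\mathbb F_p$ taken from $\omega$. The server adds the messages, and the masks are subtracted at the end. Take $m'=\lceil(1-\eta)m\rceil+1$ and let $m\to\infty$ slowly. ∎

*Proof of (b).* For the upper bound we use packed secret sharing (Franklin and Yung, 1992). Round $m'$ up to a multiple of $k-\tau$, and split the stored registers into groups of that size. For each group, a user draws a uniform polynomial of degree less than $k$ over $\mathbb F_p$ whose values at $k-\tau$ fixed points are the user's contributions. The servers receive its values at $k$ other points and add them up. Any $\tau$ of these values are uniform. The memory is $d\,m'\frac{k}{k-\tau}\log p$, and we let $m\to\infty$ slowly.

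For the lower bound, fix a set $C$ of $\tau$ servers. Given $\omega_0$, the messages of user $i$ to $C$ have a law that does not depend on $x_i$. Sample them in advance, as part of a new tape. User $i$ then samples the remaining messages from their conditional law given these messages, $\omega_0$ and $x_i$. The final states of the servers in $C$ are now functions of the tape. Hence the other servers form an oblivious protocol in the sense of Definition 1, with the same accuracy. Theorem 1 gives
$$\sum_{v\notin C}\log S_v\ge(\gamma-o(1))\,d\log N .$$
Averaged over $C$, the left side equals $B(k-\tau)/k$. ∎

*Proof of (c).* For fixed $\varepsilon$ we have $\log\Lambda\ge\frac12\log\min\{N,1/\delta\}-O(1)$. So Theorem 1 gives the first term whenever that term exceeds a constant. For the second, choose each $n_q$ independently and uniformly from $\Theta(\log N)$ values whose ratios exceed $\rho^2$. Fano's inequality gives $B=\Omega(d\log\log N)$.

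If $\delta\le1/N$, the upper bound follows from (b). Otherwise, let $\theta$ be a large constant. Two servers keep additive shares of $n$ modulo $\lfloor2\theta/\delta\rfloor+1$. In addition, each user reveals the whole input to the first server with probability $\delta$. This protocol is $(0,\delta)$-local.

The first server passes the revealed *yes* answers to a Morris Counter with base $1+a$, where $a\le1$. Before capping, its estimate $\hat\mu$ has mean $\mu=\delta n$ and variance at most $2\mu+a\mu^2$. For small $a$ and large $\theta$, we get $|\hat\mu-\mu|\le\alpha\max\{\mu,\theta\}$ with probability at least $1-\eta$. On that event, if $\hat\mu\ge\theta$, then $\hat\mu/\delta$ is within a factor $\rho$ of $n$. If $\hat\mu<\theta$, then $n\le2\theta/\delta$, and the shares give $n$ exactly. ∎

### 7.3 Distinct elements (Theorem 3)

**Lower bound.** Each list encodes a Hamming-distance instance, as in Indyk and Woodruff (2003). Take $\beta=1/4$, $m=\lfloor(600\sigma)^{-2}\rfloor$ and $J=\lfloor\frac14\log\Lambda\rfloor$. Then $m2^J\le T$.

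Choose disjoint sets $U_{j,i,\pm1}\subset[N]$ of size $2^{j-1}$, for $j\in[J]$ and $i\in[m]$. For each $j$, draw an independent uniform $z\in\{\pm1\}^m$, and let $A_j$ list the elements of $\bigcup_iU_{j,i,z_i}$. Take $u,t$ from Lemma 3.

Fix $j$. Given $s_{b_j}$, $W$ and any $y\in\{\pm1\}^m$, we can continue the protocol with the elements of $\bigcup_iU_{j,i,y_i}$, followed by blanks. There is room, since $b_j\le2N/3$. With $X=\langle z,y\rangle$, the number of distinct elements is
$$n=m(2^j-1)+2^{j-2}(m-X)\le3m2^{j-1}.$$
Thus, with probability at least $9/10$, the output determines $X$ to within $6\sigma m\le\sqrt m/100$.

Let $\psi(y)\in\{\pm1\}$ be the sign of this estimate, and let $y$ be uniform. On success, $\psi(y)X\ge|X|-\sqrt m/50$. We have $\mathbb EX^2=m$, and $\mathbb E|X|\ge\sqrt{m/2}$ by the sharp Khintchine inequality (Szarek, 1976). Bounding the contribution of failure by Cauchy–Schwarz, we obtain
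$$\mathbb E[\psi(y)X]\ge\sqrt{m/2}-\sqrt m/50-2\sqrt{m/10}\ge\sqrt m/20 .$$

The vector $w=\mathbb E_y[\psi(y)y]$ is a function of $(s_{b_j},W)$. It satisfies $\mathbb E\langle w,z\rangle\ge\sqrt m/20$, and $\|w\|_2\le1$ by Bessel's inequality. For an independent copy $z'$ of $z$, we have $\mathbb Ee^{\lambda\langle w,z'\rangle}\le e^{\lambda^2/2}$. The variational formula for relative entropy gives, in nats,
$$I(z;w)\ge\sup_{\lambda\ge0}\big(\lambda\sqrt m/20-\lambda^2/2\big)=m/800 .$$
Hence $I(A_j;s_{b_j}\mid W)\ge m/800$ for every $j$. Lemma 3 yields $5B\ge Jm/800$.

**Upper bound.** We use a linear sketch over $\mathbb F_2$ of the kind studied by Pagh and Stausholm (2021) and Wang (2023). For each level $1\le\ell\le\lceil\log N\rceil+1$, choose $m$ independent public random subsets of $[N]$. Each contains every element independently with probability $2^{-\ell}$. For each subset, store the XOR of fresh fair bits contributed by the users whose input lies in it. Two servers keep XOR shares of these bits.

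A stored bit at level $\ell$ equals 1 with probability $\mu_\ell=\frac12(1-(1-2^{-\ell})^n)\le n2^{-\ell-1}$. Let $\hat\mu_\ell$ be the fraction of ones at that level. Over the levels with $2^\ell>n$, the variances of $\hat\mu_\ell$ sum to at most $1/m$. So with probability at least $9/10$, all these levels have error at most $\sqrt{10/m}$.

Take the largest $\ell$ with $\hat\mu_\ell\ge1/8$ and output $\ln(1-2\hat\mu_\ell)/\ln(1-2^{-\ell})$. Output 0 if this is undefined. For $n\ge1$, the level with $n<2^\ell\le2n$ has $\mu_\ell>0.19$. Hence, for large $m$, the selected level satisfies $2^\ell>n$ and $0.1\le\mu_\ell\le0.32$. The relative error is then $O(m^{-1/2})$, and $m=O(\sigma^{-2})$ suffices. ∎

### 7.4 Correlated noise (Theorem 4)

We use the binary tree noise of Dwork et al. (2010) and Chan, Shi and Song (2011). Let $L=\lceil\log N\rceil$. For every dyadic interval $I\subseteq[2^L]$, the tape holds an independent integer $\xi_I$ with $\Pr[\xi_I=z]\propto e^{-\varepsilon|z|/(L+1)}$. Let $Z_i$ be the sum of $\xi_I$ over the dyadic decomposition of $[i]$, with $Z_0=0$. User $i$ sends
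$$Y_i=x_i+Z_i-Z_{i-1}.$$

Each position lies in $L+1$ dyadic intervals, so the family $(\xi_I+\sum_{i\in I}x_i)_I$ is $(\varepsilon,0)$-DP. The sums $C_i=Y_1+\dots+Y_i=x_1+\dots+x_i+Z_i$ are functions of this family. The server's key holds only its own coins, so its view is $(\varepsilon,0)$-DP.

A union bound gives an integer $E=O(\varepsilon^{-1}\log^3N)$ such that $\max_i|Z_i|\le E$ with probability at least $1-\eta/2$. The server keeps an integer $r\in[-2E,E)$, initially 0. On receiving $Y_i$, it does the following.

1. It adds $Y_i$ to $r$.
2. While $r\ge E$, it subtracts $E$ from $r$ and issues one increment request.
3. If $r<-2E$, it sets $r=-2E$.

Each request goes to a Morris Counter, and also to an exact counter that stops at a large constant $\theta$.

Assume $\max_i|Z_i|\le E$. Then $C_i\ge C_j-2E$ for all $j\le i$. By induction, the number of requests up to time $i$ is $\lfloor\max_{0\le j\le i}C_j/E\rfloor$, and step 3 never applies. The final number $m$ of requests therefore satisfies $n=Em+r-Z_N$.

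If $m<\theta$, this formula gives $n$ exactly. Otherwise $|n/(Em)-1|\le3/\theta$, and we output $E$ times the Morris estimate. By Fact 1, for suitable constants $a$ and $\theta$, this is within a factor $\rho$ of $n$ except with probability $\eta/2$. The memory is $\log(3E)+\log\log N+O(1)$. ∎

### 7.5 Random order (Theorem 5)

The position $P$ of the first *yes* plays the role of the MaxGeo Counter. We compute $\lceil\log P\rceil$ with the probabilistic polynomial for OR of Razborov (1987).

Let $L=\lceil\log N\rceil$ and $r=\lceil\log(10(L+1))\rceil$. Fix distinct elements $e_0,\dots,e_L$ of $\mathbb F_{2^r}$. Each *yes* user contributes a uniform vector of $\mathbb F_2^r$, and each other user contributes zero. Let $y$ be the running sum of the contributions. Each coordinate of a contribution is shared among $r+1$ servers by a random polynomial of degree at most 1 over $\mathbb F_{2^r}$, evaluated at distinct non-zero points. Every server thus sees independent uniform messages, and keeps shares of $y$.

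Each server also has an accumulator, initially $e_0$. At time $2^\ell$, for $0\le\ell<L$, it adds
$$(e_{\ell+1}-e_\ell)\prod_{c=1}^r(1+\text{its share of }y_c).$$
The accumulators are values of a polynomial of degree at most $r$. Interpolation at zero therefore gives
$$e_0+\sum_{\ell<L}(e_{\ell+1}-e_\ell)\,\mathbf 1[\,y=0\text{ at time }2^\ell\,].$$
The vector $y$ is zero before time $P$ and uniform from then on. So this sum equals $e_{\lceil\log P\rceil}$, except with probability $L2^{-r}\le1/10$. We output $N/2^{\lceil\log P\rceil}$.

In random order, $\Pr[P\le N/(16n)]\le1/16$ and $\Pr[P>5N/n]\le e^{-4}$. Outside these events, the output lies in $[n/10,16n]$. The total failure probability is less than $1/5$, and the memory is $r(r+1)^2$ bits. ∎

## 8 Conclusions and Future Work

Without interaction, the memory saving of a probabilistic counter depends on the server learning something about the stream. An oblivious server cannot forget more when the count grows than when it stands still, so it pays for every order of magnitude that the count passes through. A differentially private view with correlated noise tells the server enough to restore the saving.

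Three questions remain open.

1. We determine the leading constant only in the limit $\rho\to1$. What is its value for fixed $\rho$?
2. In the local model with fixed $\varepsilon>0$ and $\delta=0$, Theorem 1 loses a further factor of two, because $\Lambda$ is of order $\sqrt N$. Can a protocol exploit this?
3. Lemma 3 holds for every streaming problem. What does it give for quantiles, frequent items and other summaries that save space by discarding information?
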